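\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{physics}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\stage}[1]{\par\vspace{4mm}\noindent\textbf{#1}}

\title{No cardinality bound per copy for squashed entanglement,\\
and a sharp lower bound for dephased qudits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmed and Smith proved that no finite dimensional conditioning system attains the squashed entanglement of a partially dephased Bell pair. We show that at coherence $2/\pi$ there is no cardinality bound even per copy: for every fixed $r$, conditioning $n$ copies on a system of dimension at most $e^{rn}$ misses the squashed entanglement by an amount proportional to $n$. We also prove an explicit lower bound, affine in the fidelity, for the uniformly dephased maximally entangled state in every local dimension $d$, and we determine exactly when it is an equality. For $d\le4$ this happens at a single fidelity. For $d\ge5$ it happens on a whole interval, with endpoints $4/d+O(d^{-2})$ and $1-2/d+O(d^{-2})$. None of these exact values is attained in finite dimension. The extensions that approach them are built from the self-dual quantum Potts chain.
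\end{abstract}

\section{Preliminaries}
Write $I(A:B\mid E)=S(AE)+S(BE)-S(ABE)-S(E)$. For a finite dimensional state $\rho_{AB}$, let
\begin{align}
E_D(\rho)=\min\left\{\tfrac12 I(A:B\mid E)_\omega:\ \Tr_E\omega=\rho,\ \dim E\le D\right\},\qquad \Esq(\rho)=\inf_D E_D(\rho).
\end{align}
Logarithms are natural, $S(X)=-\Tr X\log X$ for any $X\ge0$, and complex powers of $X$ are taken on its support. The \textit{squashed entanglement} $\Esq$ is convex, does not increase under local operations, and equals the entanglement entropy on pure states. It is superadditive, $\Esq(AA':BB')\ge\Esq(A:B)+\Esq(A':B')$, with equality on tensor products~\cite{CW}. It is also continuous, because $S(A|E)$ has a modulus of continuity that does not depend on $E$~\cite{AF}.

Ahmed and Smith~\cite{AS} answered the question of a cardinality bound~\cite{BG} by proving that $E_{3D+2}<E_D$ for every partially dephased Bell pair. Their theorem has since been transferred to the information bottleneck~\cite{WCDHW}, and quantum conditioning has been shown to beat classical conditioning on all mixed entangled two-qubit states~\cite{QHG}. We take up two further questions. The first is whether the obstruction survives block coding. This does not follow from~\cite{AS}, since an infinite dimensional optimizer of finite entropy could be compressed to finitely many qubits per copy. The second is how far the sequence $E_D$ can fall. Exact values of $\Esq$ on mixed entangled states are scarce; examples are the flower states~\cite{CW2} and the antisymmetric states in even dimension~\cite{Lami}.

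Theorem~\ref{thm:line} answers the second question for uniformly dephased qudits on an explicit set of fidelities. Theorem~\ref{thm:copies} uses its proof to answer the first for one dephased Bell pair. To our knowledge Theorem~\ref{thm:copies} is new, and so is Theorem~\ref{thm:line} for $d\ge3$. For $d=2$, a dual form of the single-copy optimization arises from the bound on binary codes of Alrabiah and Guruswami~\cite{AG}. It was solved by Salmon~\cite{Sal1,Sal2}, and our qubit value corresponds to his half-rate constant $\frac12-\frac1\pi$, so we do not claim that value as new.

A \textit{family} is a finite tuple $M=(M_j)$ of matrices of equal shape that is a unit vector for the inner product $\langle M,N\rangle=\sum_j\Tr M_j^\dagger N_j$. Adjoints and absolute values of tuples are taken memberwise. A family stands for the pure state $\sum_j\ket{jj}_{AB}|M_j\rangle\!\rangle_{EF}$, and every finite dimensional extension of a state supported on the vectors $\ket{jj}$ has such a purification. Put
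\[
\sigma_j=M_jM_j^\dagger,\qquad \tau_j=M_j^\dagger M_j,\qquad \sigma=\sum_j\sigma_j,\qquad \tau=\sum_j\tau_j .
\]
Shrinking $E$ and $F$, we take $\sigma$ and $\tau$ to be invertible. Half the conditional mutual information is
\begin{align}\label{eq:h}
h(M)=\tfrac12\big[S(A|E)+S(A|F)\big]=\sum_jS(\sigma_j)-\tfrac12S(\sigma)-\tfrac12S(\tau).
\end{align}
For families with $d$ members, let $\Pi$ be the orthogonal projection $(\Pi M)_j=\frac1d\sum_kM_k$, and put
\begin{align}
p(M)=\langle M,\Pi M\rangle,\qquad q(M)=\sum_j\Tr \sigma_j\sigma^{-1/2}\sigma_j\sigma^{-1/2}.
\end{align}
The first number is the fidelity of $AB$ with the standard maximally entangled state. The second is the probability that the pretty good measurement on $E$ finds $j$. A family is \textit{positive} if its members are positive semidefinite, in which case $h=S(A|E)$. The direct sum step of Ahmed and Smith produces such families.

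\begin{lemma}[\cite{AS}]\label{lem:sum}
For any family $M$, the positive family $P_j=\frac1{\sqrt2}(\sqrt{\sigma_j}\oplus\sqrt{\tau_j})$ satisfies $h(P)=h(M)$ and $\Tr P_jP_k\ge|\Tr M_jM_k^\dagger|$ for all $j,k$.
\end{lemma}
The inequality is \cite[Lemma 1]{AS}, and the identity follows from~\eqref{eq:h} for any number of members. On expanding the squares, the inequality also gives the bound of Araki and Yamagami~\cite{AY},
\begin{align}\label{eq:AY}
\big\|\,|X|-|Y|\,\big\|_2\le\sqrt2\,\|X-Y\|_2 .
\end{align}

Our lower bound comes from differentiating an analytic function at the edge of a strip. Wilde~\cite{Wilde} used this method for the conditional mutual information, and Lami~\cite{Lami} used it to show that $\Esq$ is at least the PPT distillable entanglement. We need the following version.

\begin{lemma}\label{lem:strip}
For a family with $d$ members, let $M_j(z)=\sigma_j^{z/2}M_j=M_j\tau_j^{z/2}$ and
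\[
G_{kj}(z)=\Tr\big[M_k(\bar z)^\dagger\sigma^{-z/2}M_j(z)\tau^{-z/2}\big],\qquad f=\sum_jG_{jj},\qquad g=\frac1d\sum_{j,k}G_{kj}.
\]
These functions are entire, with $f(0)=1$, $f'(0)=-h(M)$ and $g(0)=p(M)$. Moreover,
\begin{align}\label{eq:lines}
|g|+|f-g|\le1\quad\text{for }\re z=0,\qquad |f|+|dg-f|\le1\quad\text{for }\re z=1,
\end{align}
and $|G_{kj}|\le1$ for $-1\le\re z\le2$.
\end{lemma}
\begin{proof}
Each $G_{kj}$ is a finite combination of functions $e^{cz}$ with real $c$, so it is entire and bounded on vertical strips. The values at $0$ follow from the definitions.

For $z=it$, the tuples $\eta=(M_j(-it))$ and $\eta'=(\sigma^{-it/2}M_j(it)\tau^{-it/2})$ are unit vectors. We have $g=\langle\eta,\Pi\eta'\rangle$ and $f-g=\langle\eta,(1-\Pi)\eta'\rangle$, so Cauchy--Schwarz gives the first bound. For $z=1+it$, write
\begin{align}\label{eq:W}
G_{kj}=\Tr W_{kj}W'_{jk},\qquad W_{kj}=\sigma_k^{z/2}\sigma^{-z/2}M_j,\qquad W'_{jk}=\tau_j^{z/2}\tau^{-z/2}M_k^\dagger .
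\end{align}
Since $\sum_k\sigma_k=\sigma$, we have $\sum_{j,k}\|W_{kj}\|_2^2=1$, and likewise for $W'$. Hence $\sum_{j,k}|G_{kj}|\le1$, which gives the second bound.

For $\re z=-1$, the $M_j(z)$ are partial isometries, so $|G_{kj}|\le\|\sqrt\sigma\|_2\|\sqrt\tau\|_2=1$. For $z=2+it$,
\[
G_{kj}=\Tr\big[M_k(-it)^\dagger\,(\sqrt{\sigma_k}\,\sigma^{-z/2}\sqrt{\sigma_j})\,M_j(it)\,(\sqrt{\tau_j}\,\tau^{-z/2}\sqrt{\tau_k})\big].
\]
The two factors in parentheses are contractions, so again $|G_{kj}|\le1$. The three-lines theorem completes the proof.
\end{proof}

We now fix the constants. For $d\ge2$ write $\sqrt d=2\cosh\lambda$, where $\lambda=i\pi/4,\ i\pi/6,\ 0$ for $d=2,3,4$, and $\lambda>0$ for $d\ge5$. Let $s=\lambda\coth\lambda>0$, with $s=1$ for $d=4$. Define
\begin{gather}
p_2=\frac12+\frac1\pi,\qquad p_3=\frac59+\frac1{\sqrt3\,\pi},\qquad p_4=\log2,\nonumber\\
p_d=\frac{\tanh\lambda}2\Big(1+4\sum_{n\ge1}\frac1{e^{2n\lambda}+1}\Big)\quad\text{for }d\ge5.
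\end{gather}
We quote one result from the theory of spin chains, the ground state energy of the XXZ model~\cite{YY,Koz}. With $\mathsf X,\mathsf Y,\mathsf Z$ the Pauli matrices, it says that for even $N\to\infty$ the largest eigenvalue of
\begin{align}\label{eq:XXZ}
H_N=\frac12\sum_{k\in\mathbb Z_N}\big(\mathsf X_k\mathsf X_{k+1}+\mathsf Y_k\mathsf Y_{k+1}+(1-\mathsf Z_k\mathsf Z_{k+1})\cosh\lambda\big)
\end{align}
is $N\sqrt d\,p_d+o(N)$. For $\lambda=i\mu$ with $\mu>0$, the constant $\sqrt d\,p_d$ is usually written as $\sin\mu\int_{\mathbb R}\frac{\sinh((\pi-\mu)u)}{\sinh(\pi u)\cosh(\mu u)}\,du$. The standard loop expansion~\cite{TL,BKW} carries this over to the Potts chain.

\begin{lemma}\label{lem:potts}
Let $\ket+=d^{-1/2}\sum_j\ket j$ and $\Lambda=\sum_j\ketbra{jj}{jj}$. On $(\mathbb C^d)^{\otimes L}$, let
\[
K_L=\sum_{j=1}^L\ketbra{+}{+}_j+\sum_{j=1}^{L-1}\Lambda_{j,j+1}.
\]
Then $\liminf_L\|K_L\|/(2L)\ge p_d$.
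\end{lemma}
\begin{proof}
Take $N=2L$ and $v=e^{\lambda/2}\ket{01}+e^{-\lambda/2}\ket{10}$. Let $U_k=vv^T$ act on qubits $k,k+1$, so that $H_N=\sum_{k=1}^NU_k$. Drawing each $U_k$ as a cup and a cap turns a word in the $U_k$ into a collection of loops on a torus. The trace of the word is a product with a factor $\sqrt d$ for each contractible loop and a factor $2$ for each other loop.

Deleting a letter affects at most two loops, so it divides the trace by at most $C=\max(4,d)$. A word without $U_N$ has at most $N$ noncontractible loops. Under the substitution $U_{2j-1}\mapsto\sqrt d\,\ketbra{+}{+}_j$, $U_{2j}\mapsto\sqrt d\,\Lambda_{j,j+1}$, the trace of such a word has a factor $\sqrt d$ for every loop. Deleting all letters $U_N$ and summing over words of length $k$ therefore gives
\[
\Tr H_N^k\le2^N\Tr\big[(\sqrt d\,K_L+C)^k\big].
\]
Letting $k\to\infty$ through even values gives $\|H_N\|\le\sqrt d\,\|K_L\|+C$.
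\end{proof}

The last ingredient is that the two halves of the critical Ising chain share unboundedly many Bell pairs. Statements of this kind are known for critical free fermion chains~\cite{KMSW}. We prove the robust form that we need.

\begin{lemma}\label{lem:ising}
For every integer $K\ge1$ there are $\delta>0$ and $L$ with the following property. If a translation invariant state of an infinite chain of qubits has $\langle\mathsf X_0\rangle,\langle\mathsf Z_0\mathsf Z_1\rangle\ge\frac2\pi-\delta$, then two adjacent blocks of length $L$ have squashed entanglement at least $K/2$.
\end{lemma}
\begin{proof}
Use Jordan--Wigner Majorana operators with $i\gamma_{2j-1}\gamma_{2j}=\mathsf X_j$ and $i\gamma_{2j}\gamma_{2j+1}=\mathsf Z_j\mathsf Z_{j+1}$. Bilinears in the $\gamma_k$ with $k\le0$ are local operators on the sites $j\le0$, and those with $k\ge1$ act on the sites $j\ge1$. The matrix $\Gamma_{kl}=\frac i2\langle[\gamma_k,\gamma_l]\rangle$ is a real antisymmetric contraction on $\ell^2(\mathbb Z)$, invariant under the shift by two.

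First let $\delta=0$. The average $\bar\Gamma$ of $\Gamma$ and its shift by one is shift invariant, so $\bar\Gamma_{0l}=\frac1\pi\int_0^\pi\chi(\theta)\sin(l\theta)\,d\theta$ for some real $\chi$ with $|\chi|\le1$. The hypothesis $\bar\Gamma_{01}\ge2/\pi$ forces $\chi=1$. Thus $\bar\Gamma$ is unitary. Unitaries are extreme among contractions, so $\Gamma=\bar\Gamma$, and
\[
\Gamma_{-2a,\,2b+1}=\frac1{\pi(a+b+\frac12)}\qquad(a,b\ge0).
\]
Let $v$ be the unit vector with $v_a\propto a^{-1/2}$ on $1\le N\le a\le N'$. For fixed $N$, we have $\sum_{a,b}v_av_b\Gamma_{-2a,2b+1}\to1$ as $N'\to\infty$; this is the sharpness of Hilbert's inequality. Given $\eta>0$, we can therefore choose $3K$ such vectors with disjoint supports, so that the corresponding modes $\mu_r=\sum_av_a\gamma_{-2a}$ and $\mu'_r=\sum_av_a\gamma_{2a+1}$ satisfy
\[
\langle i\mu_r\mu'_r\rangle>1-\eta\qquad(r=1,\dots,3K).
\]
By compactness of the state space, these inequalities also hold for some $\delta>0$. Choose $L$ so that the two blocks contain all the modes.

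Group the modes in threes. The operators $i\mu_1\mu_2$ and $i\mu_2\mu_3$ define a qubit on the left, their primed versions define one on the right, and different triples give commuting qubits. Since $(i\mu_r\mu_{r+1})(i\mu'_r\mu'_{r+1})=-(i\mu_r\mu'_r)(i\mu_{r+1}\mu'_{r+1})$, each of the $K$ pairs has fidelity at least $1-2\eta$ with a Bell state. For a small absolute constant $\eta$, continuity gives each pair $\Esq\ge\frac12$. The claim follows from superadditivity.
\end{proof}

\section{Main results}
Let $\Phi=\frac1d\sum_{j,k}\ketbra{jj}{kk}$. The uniformly dephased maximally entangled state of fidelity $p$ is
\begin{align}
\rho_{d,p}=p\,\Phi+\frac{1-p}{d-1}(\Lambda-\Phi).
\end{align}
The Bell pair of coherence $c$ studied in~\cite{AS} is $\rho_{2,(1+c)/2}$. Set $\Delta_d=0$ for $d\le4$. For $d\ge5$, set
\begin{align}
\Delta_d=\tfrac12\,Q\tanh\lambda,\qquad Q=\prod_{n\ge1}\tanh^2n\lambda .
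\end{align}

\begin{theorem}\label{thm:line}
For all $d\ge2$ and $0\le p\le1$,
\begin{align}\label{eq:main}
\Esq(\rho_{d,p})\ \ge\ \ell(p):=\tfrac12\log d+2s\,(p-p_d).
\end{align}
Equality holds if and only if $|p-p_d|\le\Delta_d$. When it holds, no finite dimensional extension is optimal.
\end{theorem}

For example, $\rho_{4,\log2}$ has exactly one ebit of squashed entanglement. For $d=5$, $10$ and $100$, the intervals of equality are approximately $[0.645,0.680]$, $[0.374,0.806]$ and $[0.040,0.980]$. Since $e^{-2\lambda}=1/d+O(d^{-2})$, the endpoints are $4/d+O(d^{-2})$ and $1-2/d+O(d^{-2})$.

The special functions in the proof come from the Potts model. The operator $R$ below is its Temperley--Lieb weight, and $\kappa$ solves its inversion relation~\cite{Baxter}. Equations~\eqref{eq:watson} resemble the difference equations of~\cite{JMN}. The product $Q$ is the one in Baxter's formula for the latent heat~\cite{Baxter73}; see~\cite{DGHMT,FK} for rigorous results on the planar model. The only result about these models that we use is the energy of~\eqref{eq:XXZ}, through Lemma~\ref{lem:potts}.

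\begin{proof}
Both $h$ and $p$ are affine under the mixtures $M_j=\bigoplus_a\sqrt{t_a}\,M^{(a)}_j$, where $(t_a)$ is a probability vector. Mixing all permutations of the members of $M$ gives an extension of $\rho_{d,p(M)}$. Hence
\[
\Esq(\rho_{d,p})=\inf\{h(M):p(M)=p\}.
\]
Call a sequence of families \textit{tight} if $h(M)-\ell(p(M))\to0$. Once~\eqref{eq:main} is proved, continuity shows that equality holds at $p$ exactly when some tight sequence has $p(M)\to p$.

\stage{Step 1 (the lower bound):}
Put $[z]=\sinh(\lambda z)/\sinh\lambda$, with $[z]=z$ for $d=4$, and let $m(t)=|[1+it]|\ge1$. For real $x$ and $t$,
\begin{align}\label{eq:mod}
|[x+it]|^2=[x+it][x-it]=[x]^2+m(t)^2-1 .
\end{align}
With $f,g$ as in Lemma~\ref{lem:strip}, let $\phi=[1-z]f+\sqrt d\,[z]g$. The addition formulas give two other expressions,
\begin{align}\label{eq:phi}
\phi=[1+z]\,g+[1-z]\,(f-g)=\frac{[2-z]\,f+[z]\,(dg-f)}{\sqrt d}.
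\end{align}
By~\eqref{eq:lines}, $|\phi(it)|\le m(t)$ and $|\phi(1+it)|\le m(t)/\sqrt d$.

To remove the factor $m$, write $\log m(t)=\int_0^\infty(1-\cos2ut)\,\nu(du)/u$. For $d\ge5$, the logarithmic series shows that $\nu$ has an atom of mass $\lambda e^{-2n\lambda}$ at each point $n\lambda$, $n\ge1$, and no other mass. For $d=4$ it has density $e^{-2u}$. For $d=2,3$, the product formula for the sine gives the densities $\cosh2u/\sinh4u$ and $\cosh4u/\sinh6u$. On $-1<\re z<2$, define
\begin{align}\label{eq:kappa}
\log\kappa(z)=\int_0^\infty\Big(1-\frac{\cosh((2z-1)u)}{\cosh u}\Big)\frac{\nu(du)}u .
\end{align}
Then $\kappa(0)=1$, $\kappa(1-z)=\kappa(z)$ and $|\kappa(it)|=|\kappa(1+it)|=m(t)$. Taking real parts in~\eqref{eq:kappa} also shows that $\log|\kappa(x+it)|-\log m(t)$ is bounded for $0\le x\le1$. An elementary integration, or a geometric series when $d\ge5$, gives
\[
\kappa'(0)=2\int_0^\infty\tanh u\ \nu(du)=s\,(2p_d-1).
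\]

The function $\Psi=d^{z/2}\phi/\kappa$ is bounded on $0\le\re z\le1$ and has modulus at most one on both edges. So $|\Psi|\le1$ on this strip. Since $\Psi(0)=1$, we obtain
\begin{align}
0\ \ge\ \Psi'(0)=\tfrac12\log d-\kappa'(0)-h(M)-s+2s\,p(M)=\ell(p(M))-h(M).
\end{align}
This proves~\eqref{eq:main}.

\stage{Step 2 (equality at $p_d$):}
Let $\psi$ be a top eigenvector of $K_L$. Let $S_j$ be the entropy of the sites $1,\dots,j$, and let $S'_j$ be their entropy after site $j$ is dephased. Since $\psi$ is pure, $S_j'$ is also the entropy of the sites $j,\dots,L$ after site $j$ is dephased.

For a site $j$, view $M_a=\bra a_j\psi$ as a matrix between the sites to the left and to the right of $j$. This family has
\[
p=\big\langle\ketbra{+}{+}_j\big\rangle_\psi,\qquad h=S'_j-\tfrac12(S_{j-1}+S_j).
\]
For a bond $(j,j+1)$, let $Z\ket k=e^{2\pi ik/d}\ket k$, and view $M_a=d^{-1/2}Z_j^aZ_{j+1}^{-a}\psi$, for $a\in\mathbb Z_d$, as a matrix across that bond. Averaging over $a$ dephases the adjacent site on either side, so
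\[
p=\langle\Lambda_{j,j+1}\rangle_\psi,\qquad h=\log d+S_j-\tfrac12(S'_j+S'_{j+1}).
\]
These $2L-1$ values of $h$ add up to $(L-1)\log d+\frac12(S'_1+S'_L)\le L\log d$, and the values of $p$ add up to $\|K_L\|$. By Lemma~\ref{lem:potts}, the uniform mixtures satisfy $\liminf p\ge p_d$ and $\limsup h\le\frac12\log d$ as $L\to\infty$. By Step 1 they form a tight sequence with $p\to p_d$.

\stage{Step 3 (limits of tight sequences):}
Take any tight sequence. We suppress its index, and write $\approx$ when a difference tends to zero, in norm in the case of tuples. By Lemma~\ref{lem:strip} and Montel's theorem, we may pass to a subsequence along which $f,g$ converge locally uniformly on $-1<\re z<2$ to bounded functions $f_*,g_*$. The limit of $\Psi$ has value $1$ and derivative $0$ at the origin. If it were not constant, its leading Taylor term would push its modulus above $1$ at some small $z$ with $\re z>0$. Hence
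\begin{align}\label{eq:one}
\Psi(z)\to1\qquad(-1<\re z<2).
\end{align}

This already excludes a finite dimensional optimizer. Such a family would form a constant tight sequence, so $\kappa=d^{z/2}\phi$ would be entire. The identity $\kappa(z)\kappa(-z)=[1+z][1-z]$ would then extend from the imaginary axis to the plane. At $z=1$ it gives $\kappa(2)=\kappa(-1)=0$, while at $z=2$ it gives $\kappa(2)\kappa(-2)=1-d$, a contradiction.

Let $w(t)=[1+it]/\kappa(it)$. For $z=1+it$, equations~\eqref{eq:W} and~\eqref{eq:phi} give $\Psi=\sum_{j,k}c_{kj}\Tr W_{kj}W'_{jk}$, where $|c_{kj}|=1$ and $c_{jj}=d^{it/2}w(-t)$. This is an inner product of unit vectors, so~\eqref{eq:one} implies
\begin{align}\label{eq:right}
d^{it/2}w(-t)\,W_{jj}\approx W_{jj}'^{\,\dagger}.
\end{align}

Next, put $\alpha=d^{z/2}[1+z]\,g_*/\kappa$ and $\beta=d^{(z-1)/2}[2-z]\,f_*/\kappa$, so that $\alpha(0)=\lim p(M)$ and $\beta(1)=f_*(1)$. Then~\eqref{eq:one} reads
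\begin{align}\label{eq:ab}
\frac{[z]}{[1+z]}\,\alpha+\frac{[1-z]}{[2-z]}\,\beta=\frac1{\sqrt d}.
\end{align}
By~\eqref{eq:lines} and~\eqref{eq:phi}, $|\alpha|+|1-\alpha|\le1$ on $\re z=0$, so $\alpha$ is real there. In the same way $\beta$ is real on $\re z=1$. Call a pair of bounded analytic functions on $0\le\re z\le1$ a \textit{solution} if it satisfies~\eqref{eq:ab} and these two reality conditions. If $(\alpha_0,\beta_0)$ is a difference of two solutions, then
\[
\frac{\alpha_0}{[1+z][1-z]}=-\frac{\beta_0}{[z][2-z]}.
\]
By~\eqref{eq:mod}, the left side is bounded for $0\le\re z\le\frac12$ and real on the left edge. The right side is bounded on the other half of the strip and real on the right edge. A bounded analytic function that is real on both edges is constant, so
\begin{align}\label{eq:diff}
\alpha_0(it)=C\,m(t)^2\qquad\text{for some constant }C.
\end{align}
The rest of the argument depends on whether $m$ is bounded.

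\stage{Case 1 ($d\le4$):}
Here $m$ is unbounded, so $C=0$ and the solution is unique. Step 2 shows that it has $\alpha(0)=p_d$. Since $(\beta(1-z),\alpha(1-z))$ is also a solution, $f_*(1)=\beta(1)=p_d$. Finally,~\eqref{eq:right} at $t=0$ gives $f(1)\approx\sum_j\|W_{jj}\|_2^2=q(M)$. The same argument applies to any subsequence, so
\begin{align}\label{eq:rigid}
p(M)\to p_d\quad\text{and}\quad q(M)\to p_d\qquad\text{along every tight sequence.}
\end{align}
In particular, equality in~\eqref{eq:main} holds only at $p_d$.

\stage{Case 2 ($d\ge5$):}
Let $T=\pi/\lambda$, so that $[z+iT]=-[z]$ and $\kappa(z+iT)=\kappa(z)$. The translate of a solution by $iT$ is a solution, so~\eqref{eq:diff} gives $\alpha(inT)=\alpha(0)+nC$ for all integers $n$. Since $\alpha$ is bounded,
\begin{align}\label{eq:period}
\alpha(iT)=\alpha(0).
\end{align}

Lemma~\ref{lem:sum} preserves $h$ and does not decrease $p$. By Step 1, it therefore turns a tight sequence into a positive tight sequence $P$ with the same limiting fidelity. For this sequence, define
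\begin{align}
\xi_j(z)=d^{z/4}\sigma^{-z/2}P_j^{1+z},\qquad a(z)=d^{z/4}\sum_j\Tr\sigma^{-z/2}P_j^{2+z}.
\end{align}
Then $\langle\xi(z'),\xi(z)\rangle=a(z+\bar z')$ and $a'(0)=\frac14\log d-\frac12h(P)$. Expanding in eigenvectors shows that $a(z)=\mathbb E\,e^{zy}$ for a real random variable $y$. Also $a(-2)\le\sqrt d$, and $a(2)\le\sqrt d$ because $P_j\sigma^{-1}P_j\le1$. Hence $\xi$ is uniformly bounded on $|\re z|\le1$. Along a further subsequence the laws of $y$ converge, and $a$ converges locally uniformly on $|\re z|<2$ to the Laplace transform $a_*$ of a probability measure. We will find $a_*$ up to one parameter.

\medskip\noindent\textit{Functional equations.}
The operator $R(z)=([1-z]+\sqrt d\,[z]\,\Pi)/\kappa(z)$ is unitary for imaginary $z$, and $\Psi(z)=\langle\xi(z)^\dagger,R(z)\xi(z)\rangle$. Since $\xi(it)$ is a unit vector,~\eqref{eq:one} gives
\begin{align}\label{eq:left}
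R(it)\,\xi(it)\approx\xi(it)^\dagger .
\end{align}
Take the inner product of~\eqref{eq:left} with $(\sqrt\sigma,\dots,\sqrt\sigma)$, which lies in the range of $\Pi$, where $R(it)=w(t)$. Take also the inner product of~\eqref{eq:right} with $P$, noting that $W'=W$ for positive families. In the limit these give
\begin{align}\label{eq:watson}
w(t)\,a_*(-1+it)=a_*(-1-it),\qquad w(-t)\,a_*(1+it)=a_*(1-it).
\end{align}

Now let $Y=-i\,\xi(iT)$ and $V=\sigma^{-iT/2}$. Since $R(iT)=-1$, equation~\eqref{eq:left} says that $Y\approx Y^\dagger$. We have $|Y_j|=P_j$ and $|Y_j^\dagger|=VP_jV^\dagger$, so $VP_jV^\dagger\approx P_j$ by~\eqref{eq:AY}. The function $x\mapsto x^{1+iT}$ is Lipschitz on $[0,\infty)$, and hence Lipschitz on positive matrices in Hilbert--Schmidt norm. Thus $VP_j^{1+iT}\approx P_j^{1+iT}V$, and
\[
a(2iT)\approx-\sum_j\Tr Y_j^2\approx-1 .
\]
So $e^{2iTy}=-1$ almost surely under the limiting law, which means that $a_*(z+2iT)=-a_*(z)$.

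\medskip\noindent\textit{Solving the equations.}
From~\eqref{eq:kappa} we get
\[
\log w(t)=i\lambda t+i\sum_{n\ge1}\frac{e^{-3n\lambda}\sin2n\lambda t}{n\cosh n\lambda}.
\]
Hence $w(t)=e^{i\lambda t}\,b(1+it)/b(1-it)$, where
\[
\log b(z)=\sum_{n\ge1}\frac{e^{-3n\lambda}\,(\cosh2n\lambda z-1)}{2n\cosh n\lambda\,\sinh2n\lambda}\qquad(|\re z|<3).
\]
The function $b$ is even and $iT$-periodic, with $b(0)=1$. The quotient $\theta=a_*/b$ changes sign under $z\mapsto z+2iT$, so it has an expansion $\theta(z)=\sum_{k\in\mathbb Z+1/2}\theta_ke^{k\lambda z}$. By~\eqref{eq:watson},
\[
\theta(1+it)=e^{i\lambda t}\theta(1-it),\qquad\theta(-1-it)=e^{i\lambda t}\theta(-1+it).
\]
Comparing coefficients shows that $\theta_ke^{\lambda k^2}$ is invariant under $k\mapsto1-k$ and $k\mapsto-1-k$. These reflections have two orbits, $\pm\frac12+2\mathbb Z$. Since $a_*(0)=1$, there is a number $v$ such that
\begin{align}
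a_*(z)=b(z)\Big(\frac{1+v}2\,\vartheta(z)+\frac{1-v}2\,\vartheta(-z)\Big),\qquad
\vartheta(z)=\frac{\sum_{k\in\frac12+2\mathbb Z}e^{-\lambda k^2+k\lambda z}}{\sum_{k\in\frac12+2\mathbb Z}e^{-\lambda k^2}}.
\end{align}
With $x=e^{-2\lambda}$, the product identities of Jacobi and Gauss give
\[
\vartheta'(0)=\frac\lambda2\,\frac{\sum_{n\ge0}(-1)^n(2n+1)x^{n(n+1)/2}}{\sum_{n\ge0}x^{n(n+1)/2}}
=\frac\lambda2\prod_{n\ge1}\frac{(1-x^n)^3}{(1-x^n)(1+x^n)^2}=\frac{\lambda Q}2=s\Delta_d .
\]
Using $\vartheta(z\pm iT)=\pm i\vartheta(z)$, we obtain
\begin{align}\label{eq:values}
a_*'(0)=v\,s\Delta_d,\qquad i\,a_*(-iT)=v,\qquad i\,a_*'(-iT)=s\Delta_d .
\end{align}
The first identity gives $h(P)\to\frac12\log d-2vs\Delta_d$, so $p(P)\to p_d-v\Delta_d$ by tightness. The second gives $|v|\le1$. Therefore equality in~\eqref{eq:main} requires $|p-p_d|\le\Delta_d$.

\medskip\noindent\textit{Reaching the endpoints.}
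Apply the above to the sequence of Step 2, for which $v=0$. We will split it according to the sign of $Y$. Since $\langle Y,\xi(z)\rangle=i\,a(z-iT)$, equations~\eqref{eq:values} give
\[
\langle Y,P\rangle\to0,\qquad\langle Y,\xi'(0)\rangle\to s\Delta_d .
\]
As $Y\approx Y^\dagger$ and $\xi'(0)$ is bounded, $\langle Y,\xi'(0)^\dagger\rangle\to s\Delta_d$ as well. The functions $\langle Y,R(z)\xi(z)-\xi(-\bar z)^\dagger\rangle$ are analytic and locally uniformly bounded on $|\re z|<1$. They tend to zero on the imaginary axis by~\eqref{eq:left}, so by Vitali's theorem their derivatives at $0$ tend to zero:
\[
\langle Y,\ R'(0)P+\xi'(0)+\xi'(0)^\dagger\rangle\to0,\qquad\text{where }R'(0)=2s\,(\Pi-p_d).
\]
This gives the first limit below. The second follows from~\eqref{eq:period}.
\begin{align}\label{eq:cross}
\langle Y,\Pi P\rangle\to-\Delta_d,\qquad
\langle Y,\Pi Y\rangle\approx\langle Y^\dagger,\Pi Y\rangle=-d^{iT/2}g(iT)\to\alpha(iT)=p_d .
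\end{align}

Let $H_j=\frac12(Y_j+Y_j^\dagger)$, with positive and negative parts $H_j^\pm$. By~\eqref{eq:AY} we have $|H|\approx P$, so $H^\pm\approx\frac12(P\pm Y)$ and $\|H^\pm\|^2\to\frac12$. By~\eqref{eq:cross}, the positive families $N^\pm=H^\pm/\|H^\pm\|$ satisfy
\[
p(N^\pm)\to p_d\mp\Delta_d .
\]
On the other hand, $(H_j^+)^2+(H_j^-)^2-P_j^2\to0$ in trace norm. Concavity of $S(A|E)$ and its continuity, uniform in $E$, give
\[
\limsup\ \tfrac12\big(h(N^+)+h(N^-)\big)\le\lim h(P)=\ell(p_d).
\]
Both terms obey the affine bound of Step 1, so both sequences are tight. Equality in~\eqref{eq:main} thus holds at $p_d\pm\Delta_d$, and by convexity everywhere in between.
\end{proof}

We now return to the Bell pair of coherence $c=2/\pi$, that is, to $\rho=\rho_{2,p_2}$. By Theorem~\ref{thm:line} and additivity, $\Esq(\rho^{\otimes n})=\frac n2\log2$.

\begin{theorem}\label{thm:copies}
Let $\rho$ be the dephased Bell pair of coherence $2/\pi$. For every $r>0$ there is $\epsilon>0$ such that, for all $n\ge1$ and all $D\le e^{rn}$,
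\begin{align}
E_D(\rho^{\otimes n})\ge\Esq(\rho^{\otimes n})+\epsilon n .
\end{align}
\end{theorem}
\begin{proof}
We will turn a nearly optimal extension into at least $n/4$ nearly critical Ising chains, all carried by one matrix product state. Fix an integer $K>8(r+\log3)$, and take $\delta$ and $L$ from Lemma~\ref{lem:ising}. By~\eqref{eq:rigid}, there is $\epsilon>0$ such that every family with two members satisfies
\begin{align}\label{eq:good}
h(M)-\ell(p(M))\le4\epsilon\quad\Longrightarrow\quad p(M),\,q(M)\ge p_2-\delta/2 .
\end{align}
Suppose that the theorem fails for this $\epsilon$. Purify the offending extension with $\dim F\le2^nD$ and apply Lemma~\ref{lem:sum}. We obtain a positive family $(P_y)_{y\in\{0,1\}^n}$ on a space of dimension at most $3^nD$, which we again call $E$. Writing $y^i$ for $y$ with bit $i$ flipped, it satisfies
\begin{align}\label{eq:block}
S(A_1\cdots A_n|E)\le n\big(\tfrac12\log2+\epsilon\big),\qquad\sum_y\Tr P_yP_{y^i}\ge\frac2\pi\quad\text{for every }i .
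\end{align}

\stage{Step 1 (many copies are nearly optimal at once):}
Choose a set $J$ of positions and values $y_J$ for them. The members $P_y$ that agree with $y_J$ form, after normalization, a conditional positive family. For $i\notin J$ and $b\in\{0,1\}$, let $M^{(i)}_b$ be the block row consisting of its members with $y_i=b$, the blocks being indexed by the remaining free bits. Tracing out the block index maps $\tau_b$ to $\sigma_b$. So strong subadditivity and~\eqref{eq:h} give $h(M^{(i)})\le S(A_i|E,A_J=y_J)$. By~\eqref{eq:block}, the average of $p(M^{(i)})$ over $y_J$ is at least $p_2$. Therefore
\begin{align}\label{eq:slack}
S(A_i|A_JE)-\tfrac12\log2\ \ge\ \mathbb E_{y_J}\big[h(M^{(i)})-\ell(p(M^{(i)}))\big]\ \ge\ 0 .
\end{align}

Let $\epsilon_k$ be the average of the left side over all $J$ of size $k$ and all $i\notin J$. The chain rule, averaged over the order of the copies, gives $\sum_{k=0}^{n-1}\epsilon_k\le n\epsilon$. So $\epsilon_k\le2\epsilon$ for some $k\le n/2$. We can then fix $J$ of this size and $y_J$ so that the bracket in~\eqref{eq:slack} has average at most $2\epsilon$ over $i\notin J$. The bracket is nonnegative, so at least $n/4$ positions $i$ satisfy the hypothesis of~\eqref{eq:good}. Call these positions good.

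\stage{Step 2 (building the chains):}
From now on $(P_y)$ denotes the fixed conditional family, restricted to the support of $\sigma=\sum_yP_y^2$. For $N\ge1$, consider
\begin{align}
\ket{\Xi_N}=\sum_{y_1,\dots,y_N}\ket{y_1}\cdots\ket{y_N}\otimes|P_{y_1}\sigma^{-1/2}P_{y_2}\sigma^{-1/2}\cdots\sigma^{-1/2}P_{y_N}\rangle\!\rangle_{EF},
\end{align}
where each of $y_1,\dots,y_N$ is a string of $n-k$ bits. We have $\sum_y\sigma^{-1/2}P_y^2\sigma^{-1/2}=1$. So $\Xi_N$ is a unit vector, and discarding $EF$ together with the first or the last site leaves the state of the sites of $\Xi_{N-1}$. These states therefore define a translation invariant infinite chain.

Keep only the qubit at position $i$ of every site. Computing with $\Xi_1$ and $\Xi_2$ gives
\[
\langle\mathsf X_0\rangle=2p(M^{(i)})-1,\qquad\langle\mathsf Z_0\mathsf Z_1\rangle=2q(M^{(i)})-1 .
\]
For good $i$, both numbers are at least $\frac2\pi-\delta$. By Lemma~\ref{lem:ising}, each good chain has squashed entanglement at least $K/2$ across the middle of $\Xi_{2L}$. With $E$ on the left and $F$ on the right, $\Xi_{2L}$ has Schmidt rank at most $3^nD$ across this cut. Superadditivity and monotonicity now give
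\begin{align}
\frac n4\cdot\frac K2\le\log(3^nD)\le n\,(r+\log3),
\end{align}
contrary to the choice of $K$.
\end{proof}

\section{Conclusion}
The absence of a cardinality bound for squashed entanglement survives block coding. For the Bell pair of coherence $2/\pi$, no finite number of conditioning qubits per copy reaches the optimum, even up to an error $o(n)$. We have also found the squashed entanglement of the dephased qudit pair $\rho_{d,p}$ whenever $|p-p_d|\le\Delta_d$, a range that omits only $O(1/d)$ of the fidelities for large $d$. We have not determined the value outside this range, and our proof gives no explicit dependence of $\epsilon$ on $r$. Since the Potts transition is of first order for $d\ge5$, we expect that a finite rate of conditioning does suffice on those intervals, but we have not proved this.

\end{document}
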